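# Seniorities under Full-Support Uncertainty: Every Pure Nash Equilibrium Is Strong

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a clearing game, banks choose monotone payment priorities to maximize their total assets. When external assets are known, Nash equilibria can be arbitrarily inefficient, and the known guarantees rely on deviations by coalitions. We study networks without default costs in which priorities are chosen freely before external assets are drawn. We assume that the prior has full support on a sufficiently large box above a worst-case vector. For minimal clearing, assets must almost surely exceed this vector. Nondegenerate lognormal priors qualify.

For both minimal and maximal clearing, we show that every pure Nash equilibrium is then a strong equilibrium, and that its clearing state is almost surely Pareto-optimal. The equilibria are exactly the profiles whose maximal clearing state in the worst case leaves no cycle of unpaid debt. With $n$ banks, one is reached from any profile by fewer than $n^2$ unilateral improvements, and the price of anarchy is at most $n$. We also consider banks that know the external assets, cannot commit to priorities, and make public integral payments one after another. For every deterministic order of moves, some subgame-perfect equilibrium yields a Pareto-optimal minimal clearing state.

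## 1 Introduction

Banks hold each other's debt, so what one of them can repay depends on what the others repay. After a shock, this dependence is resolved by *clearing*. In the model of Eisenberg and Noe [7], every bank pays in proportion to its liabilities. In the clearing games of Bertschinger, Hoefer and Schmand [2], a bank instead decides whom to pay first, hoping that some of the money will come back.

These games have socially optimal strong equilibria, but also very bad Nash equilibria. A cycle of debt can remain unpaid because no bank can set it in motion alone. Hoefer and Wilhelmi [9] study the games with *seniorities* and with *minimal clearing*, the outcome of decentralized payments. Their sequences of improvements reach a strong equilibrium by letting all banks on a cycle deviate together. This leaves a basic question: can selfish banks clear efficiently without a central authority and without coalitions?

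We show that the answer depends on when priorities are chosen. In [2, 9], banks choose after the shock is known and are then bound by their choice. As pointed out in [9], seniorities are often determined in advance, which is modeled there by making them exogenous. We let the banks themselves choose in advance, without knowing the shock. We also study the opposite timing, in which nothing is fixed until a payment is made.

**Results and Contribution.** Throughout, there are no default costs, banks maximize total assets, priorities are endogenous, and equilibria are pure and exact.

In Section 3, external assets are drawn from a prior with full support on a large box above a worst-case vector $\ell$. For minimal clearing they must exceed $\ell$ almost surely. Our main result, Theorem 3, characterizes all equilibria. A profile is a Nash equilibrium if and only if it is a strong equilibrium, and this holds if and only if its maximal clearing state at $\ell$ leaves no cycle of unpaid debt. Hence the equilibria depend on the prior only through $\ell$, and they are the same for minimal and maximal clearing. For $\ell=0$, they are the profiles that give top seniority to a maximal circulation of debt.

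The full-support part of the prior may have arbitrarily small probability, but it cannot be replaced by small local noise (Example 2). The proof uses one kind of deviation, in which a bank defers the payments that cannot return to it. A deferral never hurts the bank. The main step is to show that, for arbitrary monotone strategies, an unpaid cycle makes some deferral strictly profitable on an open set of shocks. Deferrals reach a strong equilibrium in fewer than $n^2$ steps, in any order (Theorem 8).

In Section 4, external assets are known, and banks make public integral payments in a deterministic order without commitment. We show that some subgame-perfect equilibrium yields a Pareto-optimal minimal clearing state (Theorem 9).

In Section 5 we bound social welfare. Every equilibrium of the first game, and the best equilibrium of the second, is within a factor $n$ of the optimum. In both games, all equilibria can lose a factor $\Omega(n)$.

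**Related Work.** The closest works are [2] and [9]. For known external assets and maximal clearing, [2] shows that the price of anarchy is unbounded, that best responses are NP-hard, and that the strong price of anarchy is governed by cycle lengths. In [9], the games are shown to be weakly acyclic under coalitional deviations, for minimal clearing under a consistency assumption on strategies. Our Lemma 4 adapts the argument that these papers use to certify strong equilibria. The upper bounds in Section 5 use cycle decompositions as in [2]. Kanellopoulos, Kyropoulou and Zhou [10] study priority-proportional strategies and suggest restricting banks to rank edges on cycles first. Deferrals apply this idea repeatedly to the graph of unpaid debt, and banks choose them voluntarily.

Csóka and Herings show that decentralized payments under fixed rules converge to the minimal clearing state [5], and they give conditions for uniqueness [6]. Besting, Hoefer and Huth [3] compute minimal and maximal clearing states for piecewise-linear strategies in polynomial time. The circulation in our Lemma 6 is a nonlinear version of their flooding of a component. Other work treats the order of default announcements [11] and banks that withhold payments [8].

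Selecting equilibria by perturbing a game is a classical idea [4, 12]. The guides in Section 4 resemble the last-exit edges used to count Euler tours [1].

## 2 Clearing Games

**Clearing Games.** A financial network is a directed graph $G=(V,E)$ without loops, with $n=|V|$ banks. An edge $e=(u,v)$ of weight $c_e>0$ is a debt of $u$ to $v$. Let $c_v^+$ and $c_v^-$ be the total weights leaving and entering $v$. A *strategy* $a_v$ consists of nondecreasing functions $a_e:\mathbb R_{\ge0}\to[0,c_e]$, one for each edge leaving $v$, with $\sum_e a_e(y)=\min\{y,c_v^+\}$. Every sum of some of these functions is 1-Lipschitz. The threshold strategies of [9], which split each debt into installments of different seniority, are of this form.

A *scenario* is a vector $b\in\mathbb R^V_{\ge 0}$ of external assets. For a profile $a$, let
$$\Phi_{a,b}(y)_v=b_v+\sum_{e=(u,v)\in E}a_e(y_u).$$
A fixed point $y$ is a vector of *total assets*, with *feasible flow* $f_{(u,v)}=a_{(u,v)}(y_u)$. *Min-clearing* selects the least fixed point $y^{\min}(a,b)$, and *max-clearing* selects the greatest one, $y^{\max}(a,b)$. We write $y(a,b)$ for the selected vector and call its flow the *clearing state*. By the Knaster–Tarski theorem, for all $z\ge0$,
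$$z\le\Phi_{a,b}(z)\ \Rightarrow\ z\le y^{\max}(a,b),\qquad \Phi_{a,b}(z)\le z\ \Rightarrow\ y^{\min}(a,b)\le z.\tag{1}$$
Both fixed points are nondecreasing in $b$. They are measurable in $b$, as limits of iterates of $\Phi$. Since $\Phi$ is continuous,
$$y^{\max}(a,b+\varepsilon\mathbf 1)\downarrow y^{\max}(a,b)\quad\text{as }\varepsilon\downarrow0.\tag{2}$$
We write $b'\gg b$ if $b'_v>b_v$ for all $v$.

**Lemma 1.** *If $b'\gg b$, then $y^{\min}(a,b')\ge y^{\max}(a,b)$.*

*Proof.* Let $y=y^{\max}(a,b)$ and $y'=y^{\min}(a,b')$, with flows $f$ and $f'$. Suppose $U=\{v:y_v>y'_v\}$ is nonempty. We have $f_e\ge f'_e$ if the tail of $e$ is in $U$, and $f_e\le f'_e$ otherwise. Hence
$$\sum_{v\in U}(y_v-y'_v)<\sum_{e:\,\mathrm{head}(e)\in U}(f_e-f'_e)\le\sum_{e:\,\mathrm{tail}(e)\in U}(f_e-f'_e)\le\sum_{v\in U}(y_v-y'_v),$$
a contradiction. ∎

**Gridlocks.** An edge is *saturated* if $f_e=c_e$. A *gridlock* is a directed cycle of unsaturated edges. As in [9], a clearing state $f$ is *Pareto-optimal* if no profile has a clearing state $f'\ge f$ with $f'\ne f$, for the same scenario and clearing rule.

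In a feasible flow, bank $v$ keeps $\max\{0,y_v-c_v^+\}$, and these amounts sum to $\sum_v b_v$. So if $f\le f'$ are feasible flows of any two profiles in the same scenario, each bank keeps the same amount in both, and $f'-f$ is a circulation. In particular, a clearing state without gridlock is Pareto-optimal.

**Priors.** Fix a vector $\ell\ge0$. A scenario $b$ is *admissible* if $b\ge\ell$ in the case of max-clearing, and if $b\gg\ell$ in the case of min-clearing. Let $C=\max_v c_v^+$. A distribution $\mu$ of scenarios has *full support above $\ell$* if

- $b$ is admissible almost surely, and
- every nonempty open subset of the box $\ell+(0,C)^V$ has positive probability.

Nondegenerate multivariate lognormal distributions qualify with $\ell=0$. So does any distribution on admissible scenarios, once it is mixed with an arbitrarily small weight of the uniform distribution on the box.

In the *game with prior $\mu$*, banks choose strategies and then $b$ is drawn. The utility of $v$ is $\mathbb E_\mu[y_v(a,b)-b_v]$, where subtracting $b_v$ only serves to keep the expectation finite. A profile is a *Nash equilibrium* if no bank can strictly increase its utility. It is a *strong equilibrium* if no coalition can strictly increase the utility of all its members.

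**Example 2.** Banks $u$ and $v$ owe each other $M\ge1$, and each owes $1$ to a sink $s$. Suppose both pay $s$ first. If $b_u,b_v\in(0,1/4)$ always, this is a Nash equilibrium. Indeed, $s$ receives less than $1/2$ in total, so whatever $u$ does, $v$ never starts paying $u$. The cycle carries nothing, although it would be saturated if both banks paid each other first.

Now suppose that the event $b_u\in(0,0.1)$, $b_v\in(1,1.1)$ also has positive probability. Paying $v$ first never hurts $u$, and in this event it brings $u$ the full amount $M$. The bad profile is no longer an equilibrium. ∎

## 3 Seniorities Chosen before the Shock

### 3.1 Equilibria

For a profile $a$, let $y^\circ=y^{\max}(a,\ell)$. We call its flow $g$ the *base flow*, under either clearing rule. Let $D=\{e:g_e<c_e\}$. By monotonicity and Lemma 1,
$$y(a,b)\ge y^\circ\quad\text{for every admissible }b.\tag{3}$$
Thus the edges outside $D$ are saturated in every admissible scenario.

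**Theorem 3.** *Consider a max-clearing or min-clearing game with a prior that has full support above $\ell$. For every pure profile $a$, the following are equivalent.*

1. *$a$ is a Nash equilibrium.*
2. *$a$ is a strong equilibrium.*
3. *The base flow has no gridlock.*
4. *In every admissible scenario, the clearing state has no gridlock.*
5. *For every admissible $b$, the profile $a$ is a strong equilibrium of the game in which $b$ is known.*

We prove the theorem in three lemmas. The first shows that condition 3 is sufficient.

**Lemma 4.** *If $D$ is acyclic, every coalition $X$ has a member whose assets do not increase under any deviation of $X$, in any admissible scenario.*

*Proof.* Order the banks topologically with respect to $D$, and let $v$ be the first member of $X$. Fix an admissible scenario, and let $y$ and $y'$ be the assets before and after a deviation. We show by induction that $y'_u\le y_u$ for all $u$ up to and including $v$. Consider an edge $e=(w,u)$. If $e\notin D$, it was saturated before the deviation. If $e\in D$, then $w$ precedes $u$, so $w\notin X$ and $y'_w\le y_w$. In neither case does the flow on $e$ increase. ∎

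**Deferrals.** Let $S(v)$ be the strongly connected component of $v$ in $(V,D)$. An edge $(v,w)\in D$ is *live* if $w\in S(v)$. Suppose $v$ has a live outgoing edge. Then it pays out all of $y_v^\circ$ in the base flow. With sums over its live outgoing edges, define
$$\sigma_v(x)=\sum_e\big(a_e(y_v^\circ+x)-g_e\big),\qquad T_v=\sum_e(c_e-g_e)>0,$$
and for $t\in[0,T_v]$ let
$$\theta_v(t)=\min\{x\ge0:\sigma_v(x)=t\}.$$
So $v$ needs $\theta_v(t)$ additional assets before it has put $t$ additional money on live edges. Note that $\theta_v(t)\ge t$ and that $x-\sigma_v(x)$ is nondecreasing.

Call $v$ *settled* if it has no live outgoing edge or if $\sigma_v(T_v)=T_v$. In the latter case, $v$ saturates its live edges before it pays anything else beyond the base flow. A *deferral* of an unsettled bank $v$ is a switch to a strategy $a'_v$ of the following form.

- Up to assets $y^\circ_v$, it agrees with $a_v$.
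- For $t\in[0,T_v]$, it pays $a'_e(y^\circ_v+t)=a_e(y^\circ_v+\theta_v(t))$ on live edges and $g_e$ on all other edges.
- After that, it pays the remaining debt in any monotone way.

This is a valid strategy, and $a'_e\ge a_e$ pointwise for live $e$. Moreover, $y^\circ$ remains a fixed point at $\ell$ for the new profile $a'$. Therefore $y(a',b)\ge y^\circ$ for every admissible $b$.

**Lemma 5.** *A deferral of $v$ does not decrease the assets of $v$ in any admissible scenario.*

*Proof.* Let $U$ be the set of banks with a path in $D$ to $v$, including $v$. Fix an admissible $b$, write $\Phi$ and $\Phi'$ for the maps before and after the deferral, and consider any $z\ge y^\circ$. Edges outside $D$ are saturated at $z$ under both profiles, and every edge of $D$ with head in $U$ has its tail in $U$. So on $U$, the vectors $\Phi(z)$ and $\Phi'(z)$ depend only on the restriction of $z$ to $U$. Every edge of $D$ from $v$ to $U$ is live, so $\Phi'(z)\ge\Phi(z)$ on $U$.

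Let $y,y'\ge y^\circ$ be the assets before and after the deferral. For max-clearing, let $z$ equal $y$ on $U$ and $y^\circ$ elsewhere. Then $z\le\Phi'(z)$, and (1) gives $z\le y'$. For min-clearing, let $z$ equal $y'$ on $U$, and let $z_w=b_w+c_w^-$ elsewhere. Then $\Phi(z)\le z$, and (1) gives $y\le z$. In both cases $y_v\le y'_v$. ∎

The next lemma is the main step. We first find the circulation that would arise if a whole component deferred. We then give each bank just enough external assets to support this circulation without deferring. Finally, we find one bank that loses income if its subsidy is withdrawn, but can replace the subsidy by a deferral.

**Lemma 6.** *If $D$ contains a cycle, there are an unsettled bank $v$ and a nonempty open subset of $\ell+(0,C)^V$ on which every deferral of $v$ strictly increases its assets.*

*Proof.* Let $S$ be a strongly connected component of $(V,D)$ with at least two banks. We extend vectors indexed by $S$ by zeros when needed. For $x\in\mathbb R^S_{\ge0}$ and $w\in S$, let
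$$I_w(x)=\sum_{e=(u,w)\text{ live}}\big(a_e(y_u^\circ+x_u)-g_e\big)$$
be the additional income of $w$ over live edges. The map $I$ is monotone, and
$$\sum_{w\in S}I_w(x)=\sum_{w\in S}\sigma_w(x_w).\tag{4}$$

*Step 1: Restriction to $S$.* For $\beta\in\mathbb R^S_{\ge0}$, let $x(\beta)$ be the restriction of $y^{\max}(a,\ell+\beta)-y^\circ$ to $S$. Then $x(0)=0$. We claim that
$$x(\beta)=\beta+I(x(\beta)),\qquad\text{and}\qquad 0\le x\le\beta+I(x)\ \Rightarrow\ x\le x(\beta).\tag{5}$$
The implication follows from (1) applied to $y^\circ+x$. For the equation, let $U$ be the set of banks outside $S$ that have a path in $D$ to $S$. Every edge of $D$ with head in $U$ has its tail in $U$. Let $z$ equal $y^{\max}(a,\ell+\beta)$ on $U$ and $y^\circ$ elsewhere. Then $z\le\Phi_{a,\ell}(z)$, so $z\le y^\circ$. Thus the banks in $U$ keep their base assets, and banks in $S$ receive additional payments only over live edges.

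*Step 2: A circulation.* For $t\in\prod_{w\in S}[0,T_w]$, let $J(t)=I(\theta(t))$, with $\theta$ applied coordinatewise. The additional live payments of $w$ at $\theta_w(t_w)$ are nondecreasing in $t_w$ and sum to $t_w$. Hence $J$ is monotone and continuous, and $\sum_wJ_w(t)=\sum_wt_w$. The live payments of $w$ are constant between $\theta_w(\sigma_w(x_w))$ and $x_w$, so $I(x)=J(\sigma(x))$.

Let $t^*$ be the greatest fixed point of $t\mapsto\min\{T,J(t)\}$. Since $t^*\le J(t^*)$ and both sides have the same sum, $t^*=J(t^*)$.

We claim that $t^*\ne0$. For $\varepsilon>0$, the monotone map $t\mapsto\min\{T,\varepsilon\mathbf 1+J(t)\}$ has a fixed point. Comparing sums shows that some coordinate $w$ of this fixed point equals $T_w$. A limit point as $\varepsilon\to0$ is a nonzero fixed point of $\min\{T,J\}$, which proves the claim.

*Step 3: Subsidies.* Let $x^*=\theta(t^*)$ and $\beta^*=x^*-t^*\ge0$. Then $I(x^*)=t^*$ and $x^*=\beta^*+I(x^*)$. By (5), $x:=x(\beta^*)\ge x^*$. As $x^*\ne0$ and $x(0)=0$, we get $\beta^*\ne0$.

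In fact $x=x^*$. For each $w$ we have $x_w-\sigma_w(x_w)\ge x_w^*-\sigma_w(x_w^*)=\beta_w^*$. By (4) and (5), both sides have the same sum over $w$, so equality holds for every $w$. Thus $t=\sigma(x)$ satisfies $t=x-\beta^*=I(x)=J(t)$. Maximality of $t^*$ gives $t\le t^*$, and so $x=\beta^*+t\le x^*$.

*Step 4: The deviating bank.* Let
$$L=\{w\in S:\beta^*_w>0\}\ne\emptyset,\qquad Z=\{x\in\mathbb R^S_{\ge0}:x\le\beta^*+I(x)\}.$$
The set $Z$ is closed under coordinatewise maxima. By (5) and Step 3, every $x\in Z$ satisfies $x\le x^*$ and hence $I(x)\le t^*$. We claim:
$$\text{if }x\in Z\text{ and }x_u<x_u^*\text{ for some }u\in L,\text{ then }I_w(x)<t^*_w\text{ for some }w\in L.\tag{6}$$
Suppose not. For $w\in L$ we then have $\sigma_w(x_w)\le t_w^*=I_w(x)$. The inequality is strict for $w=u$, because $x_u^*$ is the least argument at which $\sigma_u$ reaches $t_u^*$. For $w\in S\setminus L$ we have $\sigma_w(x_w)\le x_w\le I_w(x)$. Summing contradicts (4).

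For $u,w\in L$, write $u\to w$ if every $x\in Z$ with $x_u<x_u^*$ has $I_w(x)<t_w^*$. Every $u\in L$ has a successor. Otherwise, for each $w\in L$ there would be an $x^w\in Z$ with $x^w_u<x^*_u$ and $I_w(x^w)=t^*_w$, and the maximum of these finitely many vectors would violate (6). The relation is transitive, since $x\in Z$ and $I_w(x)<t^*_w$ imply $x_w<x^*_w$. As $L$ is finite, some $v\in L$ satisfies $v\to v$. This bank is unsettled, because $\theta_v(t_v^*)>t_v^*$.

*Step 5: The gain.* Obtain $\beta$ from $\beta^*$ by setting coordinate $v$ to zero. Then $x(\beta)\in Z$ and $x(\beta)_v=I_v(x(\beta))\le t_v^*<x_v^*$. Since $v\to v$, it follows that $I_v(x(\beta))<t^*_v$. That is,
$$y_v^{\max}(a,\ell+\beta)<y^\circ_v+t_v^*.$$

Let $a'$ result from a deferral of $v$. Obtain $x'$ from $x^*$ by setting coordinate $v$ to $t_v^*$. Under $a'$ at assets $y^\circ+x'$, the live edges in $S$ carry the same payments as under $a$ at $y^\circ+x^*$, and every other edge carries at least its base flow. Since $x'=\beta+t^*$, we obtain $y^\circ+x'\le\Phi_{a',\ell+\beta}(y^\circ+x')$. By (1),
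$$y_v^{\max}(a',\ell+\beta)\ge y^\circ_v+t_v^*.$$

By (2) and Lemma 1, for sufficiently small $\varepsilon>0$ and all $b\in\ell+\beta+(0,\varepsilon)^V$,
$$y_v^{\max}(a,b)<y_v^\circ+t_v^*\le y_v^{\min}(a',b).$$
So $v$ gains strictly under either clearing rule. Finally, $\beta_w\le\theta_w(T_w)-T_w\le c_w^+-T_w<C$ for $w\in S$. Hence, for small $\varepsilon$, these scenarios lie in $\ell+(0,C)^V$. ∎

*Proof of Theorem 3.* By Lemma 4, condition 3 implies conditions 2 and 5, and each of these implies condition 1. If condition 3 fails, Lemmas 5 and 6 give a deferral that almost surely does not hurt the bank and helps it with positive probability. So condition 1 fails. Condition 3 implies condition 4 by (3). Conversely, by (2), a gridlock of the base flow persists in the scenario $\ell+\varepsilon\mathbf 1$ for small $\varepsilon$, under either clearing rule. ∎

The lemmas compare assets scenario by scenario. Hence the theorem remains true if each bank has its own prior with full support above the same $\ell$ and maximizes the expectation of a bounded, strictly increasing function of its assets. It also remains true for any strategy sets that contain a deferral of each of their strategies, whenever one is defined. This includes the threshold edge-ranking and threshold proportional strategies of [9], with arbitrary finite numbers of thresholds.

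**Corollary 7.** *Under the assumptions of Theorem 3:*

1. *Let $\tau\le c$ be a nonnegative circulation without gridlock. Every profile in which each bank pays $\tau_e$ on all its edges before paying anything else is a strong equilibrium. Such a profile can be computed in polynomial time, without knowing the prior.*
2. *If $\ell=0$, every pure Nash equilibrium has this form.*
3. *For rational data and explicitly given piecewise-linear strategies, one can decide in polynomial time whether a profile is a Nash equilibrium.*

*Proof.* The circulation $\tau$ is a feasible flow of such a profile for $b=0$, so the base flow is at least $\tau$. To compute $\tau$, repeatedly increase the flow along a gridlock until an edge is saturated. This takes at most $|E|$ rounds. For $\ell=0$, the base flow of an equilibrium is itself a circulation without gridlock, and each bank pays it first. For the last claim, maximal clearing states of piecewise-linear profiles can be computed in polynomial time [3]. Compute the base flow and test whether $D$ is acyclic. ∎

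### 3.2 Dynamics

Deferrals also lead to an equilibrium, with one bank moving at a time.

**Theorem 8.** *Under the assumptions of Theorem 3, every sequence of deferrals from any profile has at most $n(n-1)$ steps. If no deferral is strictly profitable, the profile is a strong equilibrium. In particular, a strong equilibrium is reached from every profile by at most $n(n-1)$ unilateral improvement steps.*

*Proof.* After a deferral, the old base assets are still a fixed point at $\ell$. So the base flow can only grow, $D$ can only shrink, and its components can only split.

Suppose $v$ defers when its component is $S$, its base assets are $y_v^\circ$, and its unpaid live debt is $T_v$. Between assets $y_v^\circ$ and $y_v^\circ+T_v$, its new strategy pays only edges into $S$ and saturates all of them. As long as $S(v)=S$, bank $v$ has an unsaturated edge into $S$. Its base assets therefore stay in this interval, and $v$ is settled. Hence $v$ can defer again only after $S(v)$ has shrunk. Since a deferring bank has $|S(v)|\ge2$, each bank defers at most $n-1$ times.

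If no deferral is strictly profitable, $D$ is acyclic by Lemmas 5 and 6, and Theorem 3 applies. ∎

## 4 Payments Chosen during Clearing

We now drop commitment. Let $b$ be known, and let $b$ and $c$ be integral. After a history $h$ of payments, the *cash* of a bank is its external assets plus its receipts minus its payments. The history is *terminal* if no bank has both positive cash and unpaid debt.

For each nonterminal history, a *protocol* names one bank with positive cash and unpaid debt, the *mover*. It also names a nonempty set of positive integer amounts, none exceeding the mover's cash or its unpaid debt. The mover picks one of these amounts and splits it integrally among its edges, without overpaying any. All moves are public, and the utility of a bank is its external assets plus its total receipts. The protocol is deterministic and commonly known, and it may depend on the whole history. For example, banks may take turns and pay one unit at a time, or all the cash they can.

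The game is finite, so it has subgame-perfect equilibria. The question is whether one of them is efficient. A given strong equilibrium of the static game need not survive, because banks react to payments already made. Section 5 gives an example.

**Theorem 9.** *For every network with integral weights and external assets, and every protocol, there is a pure subgame-perfect equilibrium whose final flow has no gridlock through a bank with positive total assets. This flow is a Pareto-optimal minimal clearing state. The equilibrium can be chosen to send money along every edge of any given simple path that starts at a bank with positive external assets.*

By [9, Section 3.2], a profile with Pareto-optimal minimal clearing state is a strong equilibrium. So the outcome of some strong equilibrium of the static game is always attainable without commitment.

Let $z$ be a terminal history extending $h$. A bank is *active after $h$* in $z$ if it has positive cash at $h$ or receives a payment later. An edge is *used after $h$* if some later move pays it, and then its tail is active after $h$. The *gain* of $z$ at $h$ is the amount that the mover at $h$ receives after $h$. Write $hp$ for $h$ followed by the move $p$. If $z$ extends $hp$, a bank other than the mover is active after $h$ if and only if it is active after $hp$. If the gain is positive, the mover is active after $hp$ as well.

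Let $\mathcal O(h)$ be the set of terminal histories of pure subgame-perfect equilibria of the subgame at $h$. A *menu* at $h$ chooses some $z_p\in\mathcal O(hp)$ for every move $p$. By backward induction, every entry of maximum gain belongs to $\mathcal O(h)$.

A *guide* at $h$ is a set $F$ of edges that are unsaturated at $h$ and have distinct tails. Let $\mathcal O(h,F)$ consist of those $z\in\mathcal O(h)$ in which every edge of $F$ whose tail is active after $h$ is used after $h$. For a move $p$, let $F_p$ be the set of edges of $F$ that $p$ does not pay. This is a guide at $hp$. Call $p$ *loyal* if no edge of $F_p$ leaves the mover. A loyal move always exists.

**Lemma 10.** *Let $F$ be a guide at $h$. Then $\mathcal O(h,F)\ne\emptyset$. Moreover, suppose a menu has $z_p\in\mathcal O(hp,F_p)$ for all $p$. If $z_p$ has maximum gain, and this gain is positive or $p$ is loyal, then $z_p\in\mathcal O(h,F)$.*

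*Proof.* We start with the second claim. We know that $z_p\in\mathcal O(h)$. Edges of $F\setminus F_p$ are used by $p$. The condition for edges of $F_p$ that do not leave the mover is inherited from $hp$. If an edge of $F_p$ leaves the mover, then $p$ is not loyal and the gain is positive. So the mover is active after $hp$, and the edge is used.

The first claim follows by backward induction. At a terminal history, tails of $F$ have unpaid debt and thus no cash, so the condition is vacuous. At any other history, choose a menu as above. If some gain is positive, take an entry of maximum gain. If all gains are zero, take the entry of a loyal move. ∎

Call a guide $F$ *binding* at $h$ if every $z\in\mathcal O(h,F)$ uses all edges of $F$ after $h$. Call $z$ *clear after $h$* if no gridlock of its final flow contains a bank that is active after $h$.

**Lemma 11.** *If $F$ is binding at $h$, then some $z\in\mathcal O(h,F)$ is clear after $h$.*

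*Proof.* We use backward induction. At a terminal history, active banks have no unpaid debt, and the claim holds.

Otherwise let $v$ be the mover, and choose a menu with $z_p\in\mathcal O(hp,F_p)$ as follows. If $F_p$ is binding at $hp$, let $z_p$ be clear after $hp$. If it is not, let $z_p$ leave some edge of $F_p$ unused after $hp$. An entry that belongs to $\mathcal O(h,F)$ uses all of $F$ after $h$. It is therefore of the first kind, and clear after $hp$.

Suppose some gain is positive. An entry $z_p$ of maximum gain lies in $\mathcal O(h,F)$ by Lemma 10. It is clear after $hp$, and $v$ is active after $hp$. So it is clear after $h$.

Now suppose all gains are zero, and let $p$ be loyal. Again $z_p\in\mathcal O(h,F)$, and $z_p$ is clear after $hp$. We are done unless its final flow has a gridlock $K$ through $v$, which we take to be a simple cycle. In $z_p$, no bank of $K$ is active after $hp$, whereas every tail of $F$ other than $v$ is. So $K$ contains no tail of $F$ except possibly $v$.

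Let $e$ be the edge of $K$ leaving $v$, and let $q$ be a move that pays at least one unit on $e$. Then
$$F'=F_q\cup(K\setminus\{e\})$$
is a guide at $hq$. Consider any $z'\in\mathcal O(hq,F')\subseteq\mathcal O(hq,F_q)$. The head of $e$ has cash at $hq$. Following $K$, we see that every edge of $K\setminus\{e\}$ is used after $hq$, so $z'$ has positive gain at $h$. Replace $z_q$ by $z'$ in the menu. All other gains are zero, so Lemma 10 gives $z'\in\mathcal O(h,F)$. As $F$ is binding, $z'$ also uses all of $F_q$ after $hq$.

Thus $F'$ is binding at $hq$, and by induction we may choose $z'$ to be clear after $hq$. This $z'$ belongs to $\mathcal O(h,F)$, and $v$ is active after $hq$ in it. Hence it is clear after $h$. ∎

*Proof of Theorem 9.* The edge set of a simple path starting at a bank with cash is a binding guide at the empty history, and so is the empty set. Lemma 11 yields the equilibrium. Let $f$ be its final flow and $y$ its total assets.

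Let each bank's strategy in a profile $a$ repeat its payments in the order in which they were made, followed by its remaining debt. Since the history is terminal, $y$ is a fixed point of $\Phi_{a,b}$. Every payment was made from cash on hand, so by induction over the moves the assets never exceed $y^{\min}(a,b)$. Hence $f$ is the minimal clearing state of $a$.

Suppose $f'\ge f$ is the minimal clearing state of a profile $a'$. Then $f'-f$ is a circulation on edges that $f$ leaves unsaturated, so it avoids every bank with $y_v>0$. These banks have the same assets and payments in $f$ and $f'$, and all other banks pay nothing at $y$. So $y$ is a fixed point of $\Phi_{a',b}$, and minimality gives $f'=f$. ∎

The proof works on the whole game tree. We do not know whether such an equilibrium can be computed in polynomial time.

## 5 Social Welfare

Let $|b|$ and $|f|$ be the sums of external assets and of payments. Utilitarian social welfare is $W(f)=\sum_v y_v=|b|+|f|$.

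**Theorem 12.**

1. *Under the assumptions of Theorem 3, in every admissible scenario, every pure Nash equilibrium has at least $1/n$ of the welfare of any feasible flow for that scenario.*
2. *Under the assumptions of Theorem 9, some pure subgame-perfect equilibrium has at least $1/n$ of the welfare of every minimal clearing state.*
3. *For $n\ge4$ and $\delta>0$, both games have instances in which all pure equilibria (Nash and subgame-perfect, respectively) lose a factor of at least $(n-1)/4-\delta$ in expected welfare against the best profile.*

*Proof.* Let $f^*$ be the flow we compare with. Decompose it into simple cycles and simple paths, such that the paths starting at each bank $u$ carry at most $b_u$.

For the first claim, let $f$ be the equilibrium flow. Every cycle contains an edge saturated by $f$, so the cycles of the decomposition carry at most $|f|$ in total. Hence $W(f^*)\le|b|+(n-1)|b|+n|f|=nW(f)$.

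For the second claim, let $v$ have the largest assets $y_v^*$ in $f^*$. We may assume $y_v^*>0$. Since $f^*$ is a minimal clearing state, $v$ is reachable from a bank with positive external assets. By Theorem 9, there is an equilibrium flow $f$ in which $v$ has positive assets and lies on no gridlock. The cycles of the decomposition through $v$ then carry at most $|f|$, and the paths bring at most $|b|-b_v$ to $v$. So $W(f^*)\le ny_v^*\le nW(f)$. There are finitely many outcomes, so the best equilibrium satisfies this bound for every $f^*$.

For the third claim, take banks $w,d,q,p_1,\dots,p_{n-3}$ and a large integer $M$. The edges $(w,d)$ and $(q,w)$ have weight $M$. The edges of the path $w,q,p_1,\dots,p_{n-3}$ have weight $M+1$. In the scenario $b^*$, bank $w$ has external assets $M+1$, and all others have none. Sending everything along the path gives welfare $(n-1)(M+1)$. If instead $(q,w)$ is saturated, only one unit goes beyond $q$, and the welfare is $4M+n-1$. The ratio tends to $(n-1)/4$ as $M\to\infty$.

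In the game with a prior, let $\ell=0$. Draw $b$ uniformly from $b^*+(0,\varepsilon)^V$ with probability $1-\varepsilon$, and uniformly from $(0,C)^V$ otherwise. By Corollary 7, every equilibrium saturates $(q,w)$ in every admissible scenario. Letting $\varepsilon\to0$ gives the bound.

In the sequential game with external assets $b^*$, bank $w$ can saturate $(w,d)$ before paying anything to $q$. From then on, it has to forward every unit it holds to $q$. Suppose an equilibrium of the resulting subgame leaves $(q,w)$ unsaturated. Then $q$ ends without cash, so it receives nothing after its last move. By paying a unit to $w$ in that move, it would have received a unit back, a contradiction. Thus $w$ can secure receipts of $M$, and every subgame-perfect equilibrium saturates $(q,w)$. ∎
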